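\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{The Limit of Log-Linear Time Sequential Optimal Calibration for Quantized Isotonic L2 Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how finely an isotonic calibrator can be quantized if it must be kept optimal in log-linear total time while the samples arrive out of order. For $N$ unit-weight samples with targets in $[0,1]$ and a grid of spacing $1/K\geq 1/N$, we give an algorithm with $O(\log N+\log^2K)$ amortized time per sample. We then prove that every zero-error algorithm needs $\Omega((\log K/\log\log N)^2)$ amortized time, even if it only reports the lowest calibrated value. The bound is unconditional and holds in the cell-probe model. Thus, up to $\log\log N$ factors, log-linear time ends at $\log K=\sqrt{\log N}$, and exact sequential isotonic regression costs $\log^2N$ per sample.
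\end{abstract}

\section{Introduction}

Many learning systems are trained to minimize a loss and then return a score for each input. The order of these scores is often more reliable than their values, so a calibrator is fitted afterwards to turn the scores into accurate estimations.

A parametric calibrator, such as a sigmoid \cite{platt}, is cheap but presumes a shape. Binning \cite{ze1} presumes no shape but depends on the choice of bins. Isotonic regression \cite{rwd,ze2} asks only that the mapping be monotone, and the pool adjacent violators algorithm computes it in linear time on sorted data \cite{ayer}.

Keeping the isotonic mapping optimal as new samples arrive is harder, since one sample can merge or split many groups. Gokcesu and Gokcesu \cite{gg} restrict the outputs to $K$ levels and update the mapping in $O(K\log N)$ time, which is log-linear in total when $K$ is constant. Without quantization, the mapping is given by the slopes of a convex hull. Tatti \cite{tatti} maintains this hull in $O(\log^2N)$ time per sample by adapting the structure of Overmars and van Leeuwen \cite{ovl}. The hull of a point set can be maintained in $O(\log N)$ amortized time \cite{bj}, but here a new sample translates all the points after it, and Tatti suggests that the faster method may be impossible to adapt. For the related problem of lower envelopes on a fixed grid, Xin \cite{xin} obtains logarithmic time when an update changes the slopes by a constant number of levels, and derives logarithmic lower bounds from partial sums \cite{pd}. We know of no larger published lower bound.

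This leaves open whether log-linear time calibration needs quantization at all, and if so, how much. We answer both questions for unit weights, bounded targets and uniform levels.
\begin{itemize}
\item The optimal mapping can be maintained in $O(\log N+\log^2K)$ amortized time (Theorem~\ref{thm:upper}). Log-linear time is therefore possible with $2^{O(\sqrt{\log N})}$ levels.
\item Every zero-error algorithm needs $\Omega((\log K/\log\log N)^2)$ amortized time (Theorem~\ref{thm:lower}). This holds with insertions only, and when the sole output is the calibrated value of the smallest score.
\end{itemize}
In particular, the exact problem has no log-linear time solution, and the hull structure of \cite{ovl,tatti} is nearly optimal for it.

For $K=N$, our bound has the order that Larsen proved for weighted range counting in two dimensions \cite{larsen}. It uses the epochs of Fredman and Saks \cite{fs} and ideas from Ko's recent bound for range parity \cite{ko}, which builds on \cite{lwy}. In those problems a single query is hard. Here the output is one number that can be kept in one cell, so we have to show that a long adaptive run of insertions is hard.

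Section~\ref{sec:prob} defines the problem. Section~\ref{sec:prefix} describes the optimal mapping through prefix sums. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:gadget} constructs the hard sample sequences, and Section~\ref{sec:lower} proves the lower bound.

\section{Problem Definition}\label{sec:prob}

We observe $N$ samples one at a time, in arbitrary order. Each has a score $x_n$, a target $y_n\in[0,1]$ and unit weight. Scores and targets are fixed-point numbers with $O(\log N)$ bits. For $2\leq K\leq N$, the quantization set and its thresholds are
\begin{align}
\mathcal{Q}=\Big\{0,\frac1K,\ldots,1\Big\},&& t_j=\frac{j-1/2}{K},\quad 1\leq j\leq K.
\end{align}

\begin{definition}\label{def:opt}
An optimal quantized mapping is a nondecreasing $C:\mathbb{R}\to\mathcal{Q}$ that minimizes $\sum_n(y_n-C(x_n))^2$ over the samples observed so far. A sequential calibrator accepts new samples and, at any time, evaluates such a mapping at a given score.
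\end{definition}

We index the current samples by increasing score, and equal scores by decreasing target. Let $\hat y_1\leq\hat y_2\leq\cdots$ be the unquantized isotonic regression of this sequence. It is constant on equal scores, since adjacent violators are pooled. By the min-max formula \cite{rwd},
\begin{align}
\hat y_1=\min_{k\geq1}\frac{y_1+\cdots+y_k}{k}.\label{eq:first}
\end{align}

The algorithm runs on a word RAM. The lower bound holds in the stronger cell-probe model \cite{yao}. There, the memory consists of $w$-bit cells with $w$-bit addresses, where $w\geq\log_2N$. Only reads and writes of cells (probes) are counted. Algorithms may be randomized but must never err.

\section{From an Optimal Quantized Monotone Mapping to Prefix Minimizers}\label{sec:prefix}

Let $F(k,t)=\sum_{n\leq k}(y_n-t)$, and let the breakpoint $b_j$ be the smallest minimizer of $F(\cdot,t_j)$. The first lemma restates the rounding theorem of \cite{gg} in terms of thresholds.

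\begin{lemma}\label{lem:round}
We have $b_1\leq\cdots\leq b_K$, and the values $z_n=|\{j:b_j<n\}|/K$ are optimal for Definition~\ref{def:opt}. Every optimal mapping satisfies $|C(x_n)-\hat y_n|\leq1/(2K)$.
\begin{proof}
The prefix sums of $y-\hat y$ are nonnegative and vanish at the end of each group of $\hat y$ \cite{rwd}. So every minimizer of $F(\cdot,t)$ lies between $|\{n:\hat y_n<t\}|$ and $|\{n:\hat y_n\leq t\}|$, and the first of these is a minimizer. A mapping $C$ is described by $k_j=|\{n:C(x_n)<t_j\}|$. Since
\begin{align*}
\Big(y-\frac jK\Big)^2-\Big(y-\frac{j-1}K\Big)^2=\frac2K(t_j-y),
\end{align*}
its loss is $\frac2K\sum_jF(k_j,t_j)$ plus a term independent of $C$. The choice $k_j=b_j$ is feasible, so $C$ is optimal exactly when every $k_j$ is a minimizer. In that case no threshold lies strictly between $C(x_n)$ and $\hat y_n$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:move}
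A new sample changes the values $\hat y_n$ of the earlier samples by at most $1$ in total absolute value.
\begin{proof}
First give the new sample a target in $[0,1]$ between the fitted values of its neighbors. This leaves the fit unchanged. Then move the target to its true value. By the min-max formula, all fitted values move in the same direction. Their sum equals the sum of the targets, which moves by at most $1$.
\end{proof}
\end{lemma}

\section{A Log-Linear Time Sequential Algorithm for Fine Quantization}\label{sec:alg}

We use the following known structure. It is the tree of \cite{ovl}, in the form that stores only bridges \cite{gaede}, with the relative coordinates of \cite{tatti}.

\begin{proposition}[Bridge tree]\label{prop:bridge}
Place weighted samples in order at the leaves of a binary tree of height $h$. Let each node store its total weight, its total weighted target, and the common lower tangent of the cumulative sum diagrams of its children. A node can be computed from the nodes below it in $O(h)$ time without changing them. For any $t$, the smallest minimizer of the prefix sums of $\text{weight}\times(\text{target}-t)$ can be found in $O(h)$ time.
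\end{proposition}

The idea is to apply this structure to only $K^{O(1)}$ samples. Far from the breakpoints, only two thresholds matter for a while.

We divide the ordered samples into \emph{chunks} of $K^3$ to $3K^3$ samples, starting from a single smaller chunk. Each chunk has its own balanced bridge tree. The chunks are also the leaves of a balanced tree $\mathcal{T}$. Each node of $\mathcal{T}$ stores its sample count, its target sum and a cache with one entry per threshold, which holds the node's smallest prefix minimizer and its value. A missing entry is computed recursively from the children, or at a leaf from its bridge tree. Time stamps let us clear a cache in $O(1)$ time.

The algorithm works in phases of $K$ samples.
\begin{enumerate}
\item For each breakpoint, mark a chunk that touches it, and the neighbors of that chunk, as \emph{active}. A maximal run of other chunks is a \emph{stretch}. All its samples have the same quantized value $j/K$. Call $j$ its level for this phase.
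\item Using $\mathcal{T}$, find the smallest minimizers for $t_j$ and $t_{j+1}$ (where these thresholds exist) inside each stretch of level $j$. Cut the stretch there and pool each of the at most three parts into one weighted sample.\label{st:pool}
\item Join the active chunks and the pooled stretches under one bridge tree, the \emph{summary}. It has height $O(\log K)$.
\item Insert each new sample into its chunk and clear the caches of that leaf and its ancestors in $\mathcal{T}$. If the sample falls in a stretch, repeat Step~\ref{st:pool} for that stretch. Repair the affected path of the summary.
\item After $K$ samples, read all the breakpoints from the summary, halve every chunk with at least $2K^3$ samples, and start a new phase.
\end{enumerate}

\begin{lemma}\label{lem:summary}
At all times, the smallest minimizer for $t_i$ in the summary is the current breakpoint $b_i$.
\begin{proof}
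The prefixes of the summary are prefixes of the data, so it suffices to show that $b_i$ is among them. Consider a prefix $k$ in a stretch of level $j$, and let $i<j$. At the start of the phase,
\begin{align*}
F(k,t_i)-F(b_j,t_i)\geq(t_j-t_i)(k-b_j)\geq K^2.
\end{align*}
At most $K$ samples arrive between these two places, and each lowers the difference by at most $1$. So $b_i$ cannot enter the stretch. The case $i>j+1$ is symmetric. For $i\in\{j,j+1\}$, the smallest minimizer of the stretch is retained.
\end{proof}
\end{lemma}

To evaluate $C(x)$, we binary search over $j$ and compare $x$ with the score at $b_j$. This takes $O(\log^2K)$ time.

\subsection{Complexity analysis}

\begin{lemma}\label{lem:miss}
There are $O(N\log N)$ cache misses in total, and $O(N)$ of them are at leaves.
\begin{proof}
A \emph{version} of a node of $\mathcal{T}$ is its state between two modifications. There are $O(N\log N)$ versions, and $O(N)$ at leaves. A version misses at most once for each $t_j$, and only while it lies in a stretch of level $j-1$ or $j$.

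Suppose a version misses $3+r$ times with $r>0$. Then its levels in two phases differ by at least $r+1$. By Lemma~\ref{lem:round}, at least $K^3$ of its samples change their value $\hat y_n$ by at least $r/K$ between the starts of these phases. Charge the $r$ extra misses to this movement. The movement of a sample in a phase is charged only by versions that contain it at the end of that phase. There are $O(\log N)$ of them, and one is a leaf. The total movement is at most $N$ by Lemma~\ref{lem:move}.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
An optimal quantized mapping can be maintained deterministically in linear space and $O(\log N+\log^2K)$ amortized time per sample, and evaluated in $O(\log^2K)$ time.
\begin{proof}
Correctness follows from Lemmas~\ref{lem:round} and~\ref{lem:summary}. Apart from misses, a sample costs $O(\log N)$ in $\mathcal{T}$ and $O(\log^2K)$ in the bridge trees, and a phase change costs $O(K\log N)$. Halving a chunk costs $O(K^3\log K)$ and occurs $O(N/K^3)$ times. A miss costs $O(\log K)$ at a leaf and $O(1)$ elsewhere, so Lemma~\ref{lem:miss} gives the time bound. There are $O(1+N/K^3)$ caches of size $K$.
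\end{proof}
\end{theorem}

\section{From Table Lookups to Sequential Calibration}\label{sec:gadget}

The lower bound is a product of two factors of size $R=\Theta(\log K/\log w)$. We hide $R$ tables in the targets, so that one \emph{lookup}, a sum of one entry from each table, should cost about $R$ probes. We then make $O(L)$ insertions check $\Omega(RL)$ lookups. This is possible because one insertion moves all later prefix sums, and so can do useful work at every depth of a tree at once. A path serves all layers of a butterfly in a similar way in \cite{unify}.

Throughout, $w$ is large and $R$ is even with $2\leq R\leq w/4$. Put
\begin{gather*}
\theta=2w^{120},\quad D=\theta^8,\quad\beta=\theta^{28},\quad E=\beta^R,\\
G=w^4D,\quad V=wD,\quad U=wGV,\quad B=UV,\\
g_s=(2B)^{R-1-s},\quad L=w^4(2B)^R,\\
\kappa=8g_0E(GV)^2,\quad\eta=100\kappa L.
\end{gather*}
We write $[n]=\{0,\ldots,n-1\}$.

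\subsection{Layout of the Scores}

A \emph{gadget} is a list of consecutive scores, which we call positions. It consists of a head position followed by a node of depth $0$. A node of depth $R$ is a single position, a leaf. A node of depth $s<R$ consists of an entry position, the slots $b\in[B]$, and an exit position. Each slot reads
\begin{align*}
\text{left child, jack, ramp, jack, right child.}
\end{align*}
The children are nodes of depth $s+1$ and the jacks are single positions. To define a ramp, consider the \emph{slopes}
\begin{align}
\tau(c,h)=\frac{\kappa}{cV+1}+4h,&&c\in[G],\ h\in[2g_0E].\label{eq:slope}
\end{align}
By the choice of $\kappa$, they lie in $(0,2\kappa)$, they differ by at least $4$, and those with the same $c$ are consecutive.

Every position has an integer \emph{base} $r$, which is zero outside the ramps. A ramp is a run of positions with increasing bases in $[-2,2\kappa+2]$. It has one base between each two consecutive slopes and one beyond each end, all at distance at least $1$ from the slopes. All ramps use the same bases. The \emph{vertex} of $\tau$ in a ramp is the last position with base below $\tau$.

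Let $M$ be the final number of samples in the gadget. It is fixed in Section~\ref{sec:sched} and does not depend on the targets. Let $H=20\kappa BM$, and let $Y$ be the least power of two above $60R^2H$. A sample with integer \emph{shift} $\delta$, inserted at a position with base $r$, has the target
\begin{align}
y=\frac12+\frac{r+\delta}{Y}.
\end{align}
All shifts will satisfy $|\delta|\leq26R^2H$, so $y\in[0,1]$.

The \emph{height} of a position at slope $\tau$ is the sum of $r+\delta-\tau$ over the samples of the gadget up to and including that position. To \emph{displace} a run of positions by $\delta$, we insert shift $\delta$ at its first position and $-\delta$ just after its last. A whole ramp is displaced through its two jacks.

Initially, every position receives $w\eta$ samples. Their shifts raise all heights by $20R^2H$ at the head, and give each ramp in a node of depth $s$ the fixed displacement $-12R(R-s)H$. They also encode the initial tables, which we define next.

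\subsection{Tables and Lookups}

A lookup $\lambda$ consists of a node of some depth $s<R$, an era $a\in[g_s]$, a line $(c,u)\in[G]\times[U-GV]$, and a group $f\in[w]$. It has $D$ \emph{candidates}. Candidate $j\in[D]$ is the slot
\begin{align}
b=uV+v(cV+1),&&v=fD+j,\label{eq:line}
\end{align}
of that node. Note that $b<B$ and $b\bmod V=v$. These are the lines of the standard grid with many point-line incidences \cite{elekes}. A node of depth $s$ has $n_s=(1-1/w)w^4Bg_s$ lookups, so their total number is
\begin{align}
m_0=(1-1/w)RL/2.\label{eq:m0}
\end{align}

For $i=1,\ldots,R$, table $X_i$ has $\beta^i$ pages. A page has one entry in $\{\pm1\}$ for each pair $(\lambda,j)$. For $e\in[E]$, let
\begin{align}
Z(\lambda,j,e)=\sum_{i=1}^RX_i\big[\lfloor e/\beta^{R-i}\rfloor,\lambda,j\big].\label{eq:Z}
\end{align}
This is an even integer in $[-R,R]$. We store it in the ramp of slot \eqref{eq:line}. For both $\sigma\in\{0,1\}$, the vertex of $\tau(c,(2a+\sigma)E+e)$ is kept displaced by $(-1)^\sigma\eta Z(\lambda,j,e)$. Different pairs $(\lambda,j)$ use different vertices, since $b$ and $c$ determine $u$, $f$ and $j$. A table entry affects two runs of consecutive vertices, so four insertions change it.

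\subsection{Checking Many Lookups with Few Samples}

An \emph{audit} takes an index $e\in[E]$ and a choice $q\in[D]^{m_0}$ of one candidate per lookup. It checks whether $Z(\lambda,q_\lambda,e)=0$ for all $\lambda$. Call $q$ \emph{balanced} if no slot in a node of depth $s$ is chosen more than $(1+1/w)w^4g_s$ times.

When an audit starts, positions with the same depth and role will hold equally many samples. So all slots of a node have the same number $\Delta$ of samples, whose bases have the same sum $\Sigma$.

The audit has two passes, $\sigma=0,1$. In a pass, each node of depth $s<R$ runs the following program.
\begin{enumerate}
\item For each era $a\in[g_s]$, with $h=(2a+\sigma)E+e$:
\begin{enumerate}
\item In every slot $b$, set an additional displacement of the ramp to
\begin{align}
\Delta\big(4hb+\kappa(b\bmod V)\big)-b\Sigma.\label{eq:jack}
\end{align}
\item For each line $(c,u)$, lower the $w$ slots that $q$ chooses for this era and line, run a test at slope $\tau=\tau(c,h)$, and raise these slots again.
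\end{enumerate}
\item Reset the additional displacements to zero.
\end{enumerate}

A \emph{test} computes the height at slope $\tau$ that the vertex of $\tau$ in the first lowered slot would have without the tables. It displaces the node, through its entry and exit, so that this height comes within $1$ of $\eta$. It then reads the calibrated value of the smallest score and undoes the displacement. The test passes if the value read exceeds $1/2+\tau/Y$.

Lowering or raising a slot is a \emph{toggle}, and this is where insertions are shared. A \emph{carrier} is a shift $\pm H$. To lower a slot, the node hands $-H$ to the left child of the slot and $+H$ to the right child, in either order. To raise the slot, it does the opposite. The effect on the ramps of this node does not depend on where the carriers end up inside the children. The programs are interleaved by the following rules.
\begin{enumerate}
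\item A node with an unfinished program uses each carrier it receives for its current toggle, and hands it to the appropriate child.
\item A leaf inserts the carrier at its own position. A node with a finished program inserts it at its entry.
\item At the start of the pass, and whenever both carriers of a toggle have been inserted, the node executes its instructions up to its next toggle.
\item We visit the nodes in order of increasing depth, and hand each one fresh pairs $(-H,+H)$ until its program is finished.
\end{enumerate}
The toggles of a slot alternate, so every node receives its carriers in consecutive pairs of opposite signs. Hence each pair performs one toggle, and at the end of a pass the carriers at every position cancel.

\begin{lemma}\label{lem:length}
There are quotas, depending only on the depth and role of a position and summing to between $8L$ and $12L$, that no audit with a balanced $q$ exceeds.
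\begin{proof}
Consider one pass. A leaf receives two carriers each time its slot is chosen, so at most $4w^4$. Over all leaves, this bound sums to $4L$.

A node of depth $s+1<R$ receives at most $(1+1/w)w^4g_s$ pairs from its parent. Its program uses $2n_{s+1}=(1-1/w)w^4g_s$ pairs. So at most $4w^3g_s$ carriers are inserted at its entry, which sums to $4L/w$ per depth.

A node of depth $s$ runs $n_s/w$ tests with four insertions each, which sums to at most $2L/w$ per depth. Each of its jacks receives at most $2g_s$ samples, which sums to $2L/w^4$ per depth. There are two passes and $R\leq w/4$ depths.
\end{proof}
\end{lemma}

Every audit ends by filling all quotas with samples of shift zero. If $q$ is not balanced, this is all that the audit does. The insertions of an audit are thus determined by $e$, $q$ and its place in the schedule. They do not depend on the tables.

We will use several gadgets in turn, each with scores below those of the earlier ones.

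\begin{lemma}\label{lem:audit}
Let $K\geq MY$, let $q$ be balanced, and suppose that every value read is within $1/(2K)$ of $\hat y_1$. Then all tests of the audit pass if and only if $Z(\lambda,q_\lambda,e)=0$ for every $\lambda$.
\begin{proof}
First ignore the displacement made by a test. Split each height into a coarse part, due to the head, the fixed displacements and the carriers, and a fine part. The fine part consists of the terms $r-\tau$, at most one displacement \eqref{eq:jack} and at most one table value. Its absolute value is at most $3\kappa M+5\kappa BM+R\eta\leq9\kappa BM<H/2$.

Within a node, the carriers preceding a given child or position sum to at most $4H$ in absolute value. Indeed, at most one unmatched carrier comes from each of the entry, a slot in mid-toggle, the current slot, and an incomplete fresh pair. Summing over depths, carriers contribute at most $5RH$. So all heights lie between $H$ and $26R^2H$, at every slope, also in the finished gadgets. This bounds the shifts made by tests as well.

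Now consider a test by a node of depth $s$. The node has no incomplete toggle, and its descendants have received no fresh pair. Relative to its entry, the coarse height of its ramps (with their first jacks) is $-12R(R-s)H$, minus a further $H$ in the lowered slots. Every other position of the node has relative coarse height at least $-(12R(R-s-1)+5R)H$. So the lowered ramps are at least $H$ below the rest of the node in coarse height. After the displacement of the test, every position outside the lowered ramps therefore has height at least $1$.

Next compare the vertices of $\tau$ in the lowered slots. Ignore the tables, and use the sample counts from the start of the audit. By \eqref{eq:slope}, \eqref{eq:line} and \eqref{eq:jack}, the height in slot $b$ is a constant plus
\begin{align*}
&b(\Sigma-\Delta\tau)+\Delta(4hb+\kappa v)-b\Sigma\\
&\qquad=\Delta\kappa\Big(v-\frac{b}{cV+1}\Big)=-\frac{\Delta\kappa uV}{cV+1},
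\end{align*}
which is the same along the line. Beyond their shifts, the samples added during the audit contribute at most $12L\cdot2\kappa$. So the actual height of the vertex chosen by $\lambda$ is within $\eta/4$ of
\begin{align*}
\eta+(-1)^\sigma\eta Z(\lambda,q_\lambda,e).
\end{align*}
Without the tables, the other positions of that ramp and its first jack are higher than the vertex by at least $w\eta$. The tables lower them by at most $R\eta$, so their heights are at least $1$.

If all the values $Z$ vanish, then in every test all heights in all gadgets are at least $1$. Each gadget has at most $M$ samples, so \eqref{eq:first} gives $\hat y_1\geq1/2+\tau/Y+1/(MY)$, and the test passes. If some value is nonzero, then in one of the passes its vertex has height below $-1$. This gives $\hat y_1\leq1/2+\tau/Y-1/(MY)$, and that test fails.
\end{proof}
\end{lemma}

\subsection{The Random Sample Sequence}\label{sec:sched}

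The tables start with independent uniform entries. Let $n$ be $2E$ plus the number of initial samples. The gadget then runs $n$ rounds of the following form.
\begin{enumerate}
\item In each table, redraw the next page in cyclic order. To keep the counts symmetric, make the four insertions for every ramp, every $c\in[G]$ and every era of its node, with shift zero where no candidate is assigned.
\item Run $w^2D$ audits. In each, $e$ is uniform, and each $q_\lambda$ is drawn independently and uniformly from $\{j:Z(\lambda,j,e)=0\}$, or from $[D]$ if this set is empty. We call such a $q$ \emph{planted}.
\end{enumerate}
The first step makes $2R^2DL\leq w^2DL$ insertions. Hence
\begin{align}
M=\Theta(nw^2DL),&&MY=w^{\Theta(R)}.\label{eq:size}
\end{align}

\begin{lemma}\label{lem:planted}
Let $M\leq2^w$ and fix a time in the schedule. With probability $1-o(1)$, the tables are \emph{rich}, meaning that every $(\lambda,e)$ has at least $D/w$ candidates with $Z=0$. For each fixed $e$, a planted $q$ is balanced with probability $1-o(1/E)$.
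\begin{proof}
For fixed $e$, the values $Z(\lambda,j,e)$ are independent and identically distributed. Each vanishes with probability at least $1/(R+1)\geq2/w$. By the Chernoff bound, a pair $(\lambda,e)$ has too few zeros with probability at most $\exp(-D/(4w))$.

By the same independence and symmetry, a planted $q$ is uniform when averaged over the tables. A slot at depth $s$ is a candidate of at most $g_sG$ lookups, each of which chooses it with probability $1/D$. So it is chosen too often with probability at most $\exp(-w^2/3)$. Union bounds give both claims.
\end{proof}
\end{lemma}

\section{A Log-Squared Lower Bound for Sequential Calibration}\label{sec:lower}

\subsection{The Cost of Checking One Table}

A calibrator can learn about a table from cells that were \emph{not} written, so it is not enough to count probes to recently written cells. The next lemma finds a slightly larger set that must be probed often.

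Its three ingredients come from Ko \cite{ko}: signed corrections for unlikely changes only, a greedy cover of the likely changes, and a moment bound for batches of queries (see also \cite{lwy}). That proof indexes each cell by its place in a short query, which is too costly for a long audit. We order the cells by address instead. We also need an exponentially small bound, since a uniform $q$ rarely passes.

\begin{lemma}\label{lem:cover}
Let $m\geq300$ and $A=\lfloor m/50\rfloor$. Let $\omega$ be a random state with finitely many values. It determines a uniformly distributed table $X\in\{\pm1\}^{m\times D}$, a memory that agrees with a fixed memory outside a set $\cW$, and a set $\cP$ of at most $m$ addresses. Call $\omega$ \emph{light} if $|\cW|\leq\theta^9m$. Then there are sets $\cM(\omega)$ of at most $\theta^{27}m$ addresses with the following property.

Suppose that each $q\in[D]^m$ has a sign $s(q)$ and a deterministic procedure with at most $\theta m$ probes, which accepts the memory of $\omega$ only if
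\begin{align*}
\chi(q,\omega):=s(q)\prod_{\ell=1}^mX[\ell,q_\ell]=1.
\end{align*}
Let $q$ be uniform and independent of $\omega$. Let $p$ be the probability that $\omega$ is light and the procedure accepts after probing at most $A$ cells of $\cM\setminus\cP$. Then $p\leq w^{-2m}$.
\begin{proof}
We use repeatedly that a set of size $\theta^im$ has at most $\theta^{(i+1)A}$ subsets of size at most $A$.

\emph{Records.} A record of a light state lists a set $\cV$ with its contents, where $\cP\subseteq\cV\subseteq\cP\cup\cW$ and $|\cV\setminus\cP|\leq A$. It also lists every $\theta^9$-th address of $\cW$ as a marker. Let $\Omega_\rho$ be the set of light states that have the record $\rho$. Each state has at most $\theta^{10A}$ records.

\emph{Likely cells.} For a set $\cU$ of at most $A$ addresses, let $\cU_{<x}$ be its elements below $x$, and define
\begin{align*}
\cL(\rho,\cU)=\big\{x:\Pr[x\in\cW\mid\Omega_\rho,\,\cU_{<x}\subseteq\cW]\geq\theta^{-13}\big\}.
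\end{align*}
A probability under an impossible condition is taken to be zero. The markers and $\cU$ cut the addresses into at most $2m+1$ intervals. On each interval the condition is fixed, and $\cW$ has at most $\theta^9$ elements. Hence $|\cL(\rho,\cU)|\leq3\theta^{22}m$. Call $\cU$ \emph{unlikely} if it is disjoint from $\cL(\rho,\cU)$. In that case the chain rule gives
\begin{align}
\Pr[\cU\subseteq\cW\mid\Omega_\rho]\leq\theta^{-13|\cU|}.\label{eq:chain}
\end{align}

\emph{The cover.} For a light state, start with $\cM'=\emptyset$. While some set $\cL(\rho,\cU)$ contains more than $\theta^5m$ elements of $\cW\setminus\cM'$, add that whole set to $\cM'$. This happens at most $\theta^4$ times, and afterwards
\begin{align}
|(\cW\cap\cL(\rho,\cU))\setminus\cM'|\leq\theta^5m\quad\text{for all }\rho,\cU.\label{eq:rest}
\end{align}
Put $\cM=\cM'\cup\cW$, which has at most $\theta^{27}m$ elements. For the other states, put $\cM=\emptyset$. None of this depends on the procedures.

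\emph{Simulation.} Run the procedure of $q$ with the contents listed in $\rho$, and with the fixed memory elsewhere. Let $\alpha(\rho,q)\in\{0,1\}$ indicate acceptance, and let $\cR=\cR(\rho,q)$ be the cells probed outside $\cV$. If $\omega\in\Omega_\rho$ and $\cR\cap\cW=\emptyset$, this is the true run, so acceptance implies $\chi=1$. Every run counted by $p$ arises in this way, with $\cV$ equal to $\cP$ together with its probes in $\cW$. Therefore
\begin{align}
p\leq\sum_\rho\E\Big[\chi\,\alpha\,\one_{\Omega_\rho}\,\one[|\cR\cap\cM'|\leq A]\,\one[\cR\cap\cW=\emptyset]\Big].\label{eq:p}
\end{align}

\emph{Expansion.} The last factor is $\prod_{x\in\cR}(1-\one[x\in\cW])$. Expand it in increasing order of $x$. Each partial term carries the set $\cU$ of addresses at which it has picked $-\one[x\in\cW]$. Leave the factor of $x$ intact if $x\in\cL(\rho,\cU)$, and expand it otherwise. Stop expanding a term when $|\cU|=A$. This gives
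\begin{align*}
\one[\cR\cap\cW=\emptyset]=\xi+\sum_{\cU}(-1)^{|\cU|}\one[\cR\cap\cW\cap\cL(\rho,\cU)=\emptyset].
\end{align*}
The sum is over the unlikely $\cU\subseteq\cR\cap\cW$ with $|\cU|<A$, and $|\xi|$ is at most the number of unlikely $\cU\subseteq\cR\cap\cW$ with $|\cU|=A$. Since $q$ is independent of $\omega$ and $|\cR|\leq\theta m$, inequality \eqref{eq:chain} bounds the contribution of $\xi$ to \eqref{eq:p} by
\begin{align*}
\sum_\rho\Pr[\Omega_\rho]\,\theta^{2A}\theta^{-13A}\leq\theta^{-A}.
\end{align*}

\emph{The remaining terms.} Fix $\omega$ and split these terms by $\rho$, $\cU$ and $\cY=\cR\cap\cM'$. There are at most $\theta^{10A}\theta^{10A}\theta^{28A}=\theta^{48A}$ choices. Let $\cF$ be the set in \eqref{eq:rest}. A term vanishes if $\cY$ meets $\cW\cap\cL(\rho,\cU)$. Otherwise it equals $\pm\E_q[\varphi(q)\chi(q,\omega)]$, where
\begin{align*}
\varphi(q)=\alpha(\rho,q)\,\one[\cU\subseteq\cR,\ \cR\cap\cM'=\cY,\ \cR\cap\cF=\emptyset].
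\end{align*}
The function $\varphi$ is determined by $(\rho,\cU,\cM',\cY,\cF)$. A pair $(\rho,\cU)$ takes $O(mw)$ bits, $\cM'$ takes at most $\theta^4$ such pairs, and $\cY$ and $\cF$ take $O(\theta^5mw)$ bits. So $\varphi$ belongs to a family $\Phi$ that does not depend on $\omega$ and has at most $2^{\nu m}$ members, where $\nu=\theta^6$ is even.

For fixed $\varphi$, expand $(\E_q[\varphi\chi])^\nu$ using $\nu$ independent copies of $q$. The mean over $X$ vanishes unless every entry is used an even number of times. In one row, this requires the $\nu$ choices to match in pairs, which has probability at most $(\nu/D)^{\nu/2}=\theta^{-\nu}$. Thus $\E_\omega(\E_q[\varphi\chi])^\nu\leq\theta^{-\nu m}$, and
\begin{align*}
\E_\omega\max_{\varphi\in\Phi}|\E_q[\varphi\chi]|\leq|\Phi|^{1/\nu}\theta^{-m}\leq(2/\theta)^m.
\end{align*}
Altogether, $p\leq\theta^{-A}+\theta^{48A}(2/\theta)^m\leq2\theta^{-A}\leq w^{-2m}$.
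\end{proof}
\end{lemma}

\subsection{Summing over the Tables}

\begin{theorem}\label{thm:lower}
There are constants $c_0,c_1>0$ such that the following holds for all large $N$, all $w\geq\log_2N$ and all $w^{c_0}\leq K\leq N$. Consider a zero-error algorithm that accepts unit-weight samples with targets in $[0,1]$ and, after each one, reports $\hat y_1$ to within $1/(2K)$. On some sequence of $N$ samples, its expected number of probes is at least
\begin{align*}
c_1N\Big(\frac{\log K}{\log w}\Big)^2.
\end{align*}
In particular, this holds for every sequential calibrator that is evaluated at the smallest score after each sample.
\begin{proof}
The last claim follows from Lemma~\ref{lem:round}. Let $R$ be the largest even integer with $MY\leq K$. By \eqref{eq:size}, $R=\Theta(\log K/\log w)$. We have $R\geq2$ if $c_0$ is large, and $R\leq w/4$ since $\beta^R\leq M\leq2^w$. Present $\lfloor N/M\rfloor$ independent gadgets in turn, followed by arbitrary samples. It suffices to show that each gadget costs more than $\varepsilon R^2M$ probes in expectation, for a small constant $\varepsilon$. Suppose that one does not.

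\emph{Choosing an audit.} For an audit in the last $n/2$ rounds, let window $i$ consist of the $\beta^i$ most recent rounds, including the current one, up to the start of the audit. Put $m_i=\beta^im_0$. By averaging and Markov's inequality, there is a fixed place in the schedule where the audit makes $O(\varepsilon R^2L)$ probes in expectation, and where every window $i$ makes
\begin{align}
O(R\cdot\beta^iw^2DL\cdot R^2)=o(\theta^9m_i)\label{eq:window}
\end{align}
probes in expectation. Let $\omega$ be the history before this audit, together with the random tape of the algorithm.

\emph{Choosing a table.} We define $\cM_1(\omega),\ldots,\cM_R(\omega)$ in turn. For table $i$, condition on the tape, on the history before window $i$, and on the current contents of the other tables. Every page of $X_i$ was redrawn in window $i$, so $X_i$ is still a uniform table with $m_i$ rows. Take the memory at the start of the window as the fixed memory, the cells written in the window as $\cW$, and
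\begin{align*}
\cP_i=\cM_1\cup\cdots\cup\cM_{i-1}.
\end{align*}
Since $|\cP_i|\leq\sum_{j<i}\theta^{27}m_j\leq m_i$, Lemma~\ref{lem:cover} provides $\cM_i$.

The sets $\cM_i\setminus\cP_i$ are disjoint. So for some $i$, the audit makes $O(\varepsilon RL)=O(\varepsilon m_0)$ expected probes to $\cM_i\setminus\cP_i$, by \eqref{eq:m0}. Fix this $i$ and let $m=m_i$.

\emph{A batch of audits.} For each page $k$ of $X_i$, draw $e_k$ uniformly from the indices that use this page. View $q\in[D]^m$ as one choice $q^{(k)}$ per page. The procedure of $q$ simulates each audit $(e_k,q^{(k)})$ separately from the memory of $\omega$, keeping its writes private. It accepts if every $q^{(k)}$ is balanced and every test passes, and it rejects rather than exceed $\theta m$ probes.

The algorithm never errs. So by Lemma~\ref{lem:audit}, acceptance implies that all the chosen values \eqref{eq:Z} vanish. Given the other tables, this determines the chosen entries of $X_i$, and hence their product $s(q)$. Thus Lemma~\ref{lem:cover} applies under the conditioning above, for each choice of the $e_k$.

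Now plant each $q^{(k)}$ independently. Let $\mathcal{E}$ be the event that the tables are rich, $\omega$ is light, and the procedure accepts with at most $\lfloor m/50\rfloor$ probes to $\cM_i\setminus\cP_i$. For rich tables, each $q$ has planted probability at most $(w/D)^m$, which is $w^m$ times its uniform probability. Lemma~\ref{lem:cover} therefore gives
\begin{align*}
\Pr[\mathcal{E}]\leq w^m\cdot w^{-2m}=o(1).
\end{align*}

On the other hand, the audit of a random page is distributed as the actual audit. So the batch makes $O(\varepsilon Rm)=o(\theta m)$ expected probes, and $O(\varepsilon m)$ of them go to $\cM_i\setminus\cP_i$. By \eqref{eq:window} and Lemma~\ref{lem:planted}, with probability $1-o(1)$ the state is light, the tables are rich and every $q^{(k)}$ is balanced. In that case all tests pass by Lemma~\ref{lem:audit}. For small $\varepsilon$, Markov's inequality gives $\Pr[\mathcal{E}]\geq1/2$, a contradiction.
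\end{proof}
\end{theorem}

\begin{corollary}
Let $w=\Theta(\log N)$. Sequential optimal calibration is possible in $O(N\log N)$ total time if $\log K=O(\sqrt{\log N})$, and impossible if $\log K=\omega(\sqrt{\log N}\log\log N)$. Without quantization, the optimal amortized time per sample lies between $\Omega((\log N/\log\log N)^2)$ and $O(\log^2N)$.
\begin{proof}
The first claim combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. The second follows from Theorem~\ref{thm:lower} with $K=N$ and from \cite{ovl,tatti}.
\end{proof}
\end{corollary}

\begin{remark}
Repeated scores are not essential. Separating them in order of decreasing target leaves $\hat y$ unchanged. Also, a sample with target $k/Y$ can be replaced by two samples with targets $1$ and $0$ and weights $k$ and $Y-k$. So the bound holds for weighted binary classification, and the logarithmic time of \cite{bj} cannot be carried over to weighted ROC hulls. The proof does not cover unweighted binary targets or algorithms that may err, and a gap of $(\log\log N)^2$ remains.
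\end{remark}

We conclude that log-linear time sequential calibration requires quantization, and that it can afford about $\sqrt{\log N}$ bits of output precision.

\end{document}
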